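\documentclass[conference,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newcommand{\E}[1]{\mathrm{E}[#1]}
\newcommand{\prob}[1]{\mathrm{P}[#1]}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\maxage}{\hat{x}}
\newcommand{\dpage}{\hat{y}}
\newcommand{\monage}{\hat{z}}

\begin{document}

\title{Timely Processing Of Updates: A Short Proof Of The Stationary Age Lag Under Lazy Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a decision process (DP) that reads updates from a shared memory, computes on them, delivers the result to a monitor, and may wait before reading again. Suppose that the age in the memory is stationary and that the DP, independently of the memory, runs i.i.d.\ compute-and-wait cycles in equilibrium. Ramani, Seskar and Yates showed that the average age of information at the monitor then equals the average age at the DP input plus the mean computation time. We prove this theorem in a few lines by following a single read, using the known equivalence between age and forward waiting time. The proof needs no renewal-reward argument and no moment calculation, and it gives the identity in distribution. The same idea recovers their formulas for the age in the memory, for two Poisson sources and an exponential blocking writer, without a stochastic hybrid system.
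\end{abstract}

\section{Introduction}
An edge processor that warns vehicles of hazards at an intersection works from sensor readings published in a shared memory. It fetches the latest readings, computes a decision, and sends the decision on. The timeliness of such a system can be judged by asking
\begin{enumerate}
\item how old the data behind the current decision is, or
\item how long it will be until a decision is based on data collected from now on.
\end{enumerate}
The first question defines the Age of Information (AoI) \cite{KYG}. In a stationary system, the two answers have the same distribution, but they are not equally easy to find. Looking backward, we meet a processing cycle that is already under way and whose length is biased by our inspection. Looking forward, we meet a computation that has not yet started, and its duration is an ordinary one.

\textbf{Considered Problem: }
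Ramani, Seskar and Yates \cite{RSY} study a decision process (DP) that samples a stationary age process in the memory, computes for a time $T$, and waits for a time $W$. The cycles are i.i.d., in equilibrium, and independent of the memory. Their main theorem \cite[Theorem~3]{RSY} relates the age $\dpage$ at the DP input to the age $\monage$ at the monitor:
\begin{equation}\label{eq:intro}
\E{\monage}=\E{\dpage}+\E{T}.
\end{equation}
It reduces the choice of a waiting policy to the update-or-wait problem of \cite{Lazy,Sun}. In this work, we seek a simpler proof of \eqref{eq:intro} under the same hypotheses.

\textbf{Related Work: }
The proof in \cite{RSY} tracks the gap $\monage(t)-\dpage(t)$. It expresses the gap through two consecutive samples, evaluates its mean, conditions on whether the DP is busy, and finds the busy probability by renewal reward. A second route to \eqref{eq:intro} can be assembled from the sawtooth area calculation for fresh updates \cite{Lazy,Sun} and the correction for updates that arrive already aged \cite{Miguelez}. Both routes compute averages over cycles and then cancel terms. As for distributions, the age at the input of a renewal sampler is characterized in \cite[Theorem~6]{YatesNet}, and authors in \cite{KKZ} decompose the age in bufferless systems into independent terms.

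The forward view of age is not new. For a renewal process in equilibrium, it is the classical equality in law of the backward and forward recurrence times. Authors in \cite[Lemma~2]{Champati} characterize age violations by tagging the first packet generated after a given time. The stationary form used here appears in Cao \cite[Eq.~(20)]{Cao}, where a fresh service time is also split off from the age of a slotted finite-buffer queue, and in Dadlani et al.\ \cite[Eq.~(12)]{Dadlani} for parallel servers. A worst-case counterpart is the equivalence of maximum data age and maximum reaction time in real-time systems \cite{Gunzel}.

Our contribution is to apply this view to the input and the output of the DP at once. Both then wait for the same read, so neither age has to be evaluated. We are not aware of an earlier proof of \eqref{eq:intro} along these lines.

\section{System Overview}\label{sec:model}
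We adopt the model of \cite{RSY}. Ages are finite and non-negative, and their expected values may be infinite. We drop the argument $t$ to denote a random variable with the stationary distribution, and $\eqd$ denotes equality in distribution.

\subsection{Writing source updates to the memory}\label{sec:writer}
Sources $i=1,2$ submit fresh updates as independent Poisson processes of rates $\lambda_i>0$. A writer publishes them after independent exponential $(\mu)$ write times and discards any update that arrives while it is busy. Let $\lambda=\lambda_1+\lambda_2$, $\rho_i=\lambda_i/\mu$ and $\rho=\lambda/\mu$. The age $x_i(t)$ is the time since the generation of the source $i$ update held in the memory, and the max-age is $\maxage(t)=\max(x_1(t),x_2(t))$.

The results of section~\ref{sec:decision} do not depend on this writer. In the main theorem, $\maxage(t)$ is an arbitrary stationary age process.

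\subsection{Computing decision updates}\label{sec:dp}
The DP reads the memory at times
\[
\cdots<\tau_{-1}<0\le\tau_0<\tau_1<\cdots.
\]
The sample read at $\tau_{i-1}$ is processed for a time $T_i>0$, and the decision update is delivered at $\tau_{i-1}+T_i$. The DP then waits for a time $W_i\ge0$, so that $\tau_i=\tau_{i-1}+T_i+W_i$. In particular, deliveries occur in the order of the reads.

At time $t$, let $Z(t)$ be the time since the latest read, and let $A(t)$ be the time since the latest read whose decision update has been delivered. A sample ages at unit rate once it is read. Hence the ages at the DP input and at the monitor are, by definition,
\begin{subequations}\label{eq:ages}
\begin{align}
\dpage(t)&=\maxage(t-Z(t))+Z(t),\\
\monage(t)&=\maxage(t-A(t))+A(t).
\end{align}
\end{subequations}
By {\em lazy sampling in equilibrium} we mean the setting of \cite[Section~IV]{RSY}:
\begin{enumerate}
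\item The pairs $(T_1,W_1),(T_2,W_2),\ldots$ are i.i.d.\ copies of $(T,W)$, independent of the initial delay $\tau_0$, and $Y=T+W$ has finite mean.
\item The read and delivery times are in equilibrium, i.e., their joint law is invariant under time shifts.
\item These times are independent of the process $\maxage(\cdot)$.
\end{enumerate}
Within a pair, $W$ may depend on $T$ in any way.

\textit{Remark 1: } Conditions 1 and 2 describe the usual equilibrium version of a renewal process \cite{Thorisson}. The cycle covering time $0$ is length-biased, the origin is uniform within it, and all other cycles are ordinary. Seen from $\tau_0$ onward, this is simply a DP that starts with a read.

\subsection{Paper Overview and Contributions}
Section~\ref{sec:memory} recalls the forward view and uses it to rederive the average ages in the memory. Section~\ref{sec:decision} states the main result, Theorem~\ref{thm:main}, which contains \eqref{eq:intro}. Its proof is the first one in the Appendix and uses only the definitions of section~\ref{sec:dp}. We then extend the identity to stationary, causal, non-preemptive policies that observe the ages, provided that time stamps in the memory never decrease. Theorems~\ref{thm:memory} and~\ref{thm:main} carry the same numbers as their counterparts in \cite{RSY}.

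\section{Age of source updates in the memory}\label{sec:memory}

\subsection{Forward View of Age}
An update with age $\Delta(t)$ at time $t$ has time stamp $t-\Delta(t)$. Thus $\Delta(t)\le t$ says that it was generated at or after time $0$. We call such an update {\em new}. In the following known fact, $L$ plays the role of the time at which a new update is first received.

\begin{theorem}[cf.\ \cite{Cao,Dadlani}]\label{thm:forward}
Suppose the distribution of $\Delta(t)\ge0$ does not depend on $t$. If a random time $L\ge0$ satisfies $\{\Delta(t)\le t\}=\{L\le t\}$ for all $t\ge0$, then $\Delta\eqd L$.
\end{theorem}
\noindent Indeed, $\prob{\Delta\le t}=\prob{\Delta(t)\le t}=\prob{L\le t}$ for all $t\ge0$.

\subsection{Forward Analysis of Age in Shared Memory}
Consider the writer of section~\ref{sec:writer} in steady state, and let $L_i$ be the first time a new source $i$ update is published. Updates are published in order of generation, so Theorem~\ref{thm:forward} gives
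\begin{equation}
x_i\eqd L_i,\qquad \maxage\eqd\max(L_1,L_2).
\end{equation}
At time $0$ the writer is busy with probability $\rho/(1+\rho)$. The mean time until it is free is therefore $r=\rho/[\mu(1+\rho)]$.

From then on it publishes new updates in i.i.d.\ rounds. A round is an idle period followed by a write, and has mean length $1/\lambda+1/\mu=(1+\rho)/\lambda$. It serves source $i$ with probability $\lambda_i/\lambda$, independently of its length. Reaching $L_i$ takes a geometric number of rounds with mean $\lambda/\lambda_i$, while reaching $\min(L_1,L_2)$ takes one round. Hence
\begin{equation}
\E{L_i}=r+\frac{1+\rho}{\lambda_i},\quad
\E{\min(L_1,L_2)}=r+\frac{1+\rho}{\lambda}.
\end{equation}
Since $\max(L_1,L_2)=L_1+L_2-\min(L_1,L_2)$, we have proved the following theorem.

\begin{theorem}[{\cite[Theorem~2]{RSY}}]\label{thm:memory}
For the writer of section~\ref{sec:writer} in steady state,
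\begin{align}
\E{x_i}&=\frac1\mu\left(\frac{\rho}{1+\rho}+\frac{1+\rho}{\rho_i}\right),\\
\E{\maxage}&=\frac1\mu\left(\frac{\rho}{1+\rho}
+(1+\rho)\Big(\frac1{\rho_1}+\frac1{\rho_2}-\frac1\rho\Big)\right).\label{eq:maxage}
\end{align}
\end{theorem}
\noindent
The form of \eqref{eq:maxage} given in \cite{RSY}, where it is found from the balance equations of a four-state stochastic hybrid system, follows from
\[
\frac1{\rho_1}+\frac1{\rho_2}-\frac1\rho=\frac{\rho_1^2+\rho_1\rho_2+\rho_2^2}{\rho\rho_1\rho_2}.
\]

\section{Age of decision updates}\label{sec:decision}

\subsection{Age at the Monitor: Lazy Sampling}
Fig.~\ref{fig:forward} shows the DP as seen forward from time $0$. The DP input first holds a sample read at or after time $0$ at time $\tau_0$. The monitor first holds a decision based on such a sample at time $\tau_0+T_1$. The main theorem is the comparison of these two times.

\begin{figure}[t]
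\centering
\begin{tikzpicture}[scale=0.9]
\fill[gray!25] (2.4,0) rectangle (5,0.35);
\draw[->] (-0.5,0) -- (7.6,0) node[right] {$t$};
\foreach \p in {0,2.4,5,6.8} {\draw (\p,-0.1) -- (\p,0.35);}
\node[below] at (0,-0.1) {$0$};
\node[below] at (2.4,-0.1) {$\tau_0$};
\node[below] at (5,-0.1) {$\tau_0+T_1$};
\node[below] at (6.8,-0.1) {$\tau_1$};
\node[below] at (2.4,-0.6) {\small read};
\node[below] at (5,-0.6) {\small delivery};
\draw[<->] (2.4,0.6) -- node[above] {$T_1$} (5,0.6);
\draw[<->] (5,0.6) -- node[above] {$W_1$} (6.8,0.6);
\end{tikzpicture}
\caption{The first read at or after time $0$ and its delivery. Whatever the DP does before $\tau_0$ delays both events equally, and the wait $W_1$ delays neither.}
\label{fig:forward}
\end{figure}

\begin{theorem}\label{thm:main}
If $\maxage(t)$ is stationary and the DP performs lazy sampling in equilibrium, then
\begin{equation}\label{eq:laws}
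\dpage\eqd\maxage+\tau_0,\qquad \monage\eqd\maxage+\tau_0+T,
\end{equation}
where the terms of each sum are independent. In particular,
\begin{equation}\label{eq:lag}
\E{\monage}=\E{\dpage}+\E{T}.
\end{equation}
\end{theorem}
See the Appendix for the proof. It involves one read and one computation time. The gap between consecutive samples, the busy probability and the distribution of $\tau_0$ are never needed. The waiting policy enters \eqref{eq:laws} only through the common term $\tau_0$, which explains why it cannot change the lag.

For an explicit formula, we may insert the mean equilibrium recurrence time $\E{\tau_0}=\E{Y^2}/(2\E{Y})$ \cite[Ch.~5]{Gallager}. This recovers the end-to-end age in \cite{RSY},
\begin{equation}\label{eq:end}
\E{\monage}=\E{\maxage}+\frac{\E{(T+W)^2}}{2\E{T+W}}+\E{T}.
\end{equation}

\subsection{Age at the Monitor: Age-Aware Sampling}
Authors in \cite{RSY} leave for future work the policies that use the ages in the memory or discard stale samples. For such policies, the DP is no longer independent of the memory. Nevertheless, the same argument applies if we follow the first computation on a new sample.

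We drop conditions 1--3 and let the $\tau_i$ denote only those reads that start a computation, finitely many in any bounded interval. Computations still run one at a time and to completion. The ages are given by \eqref{eq:ages}, so $\dpage(t)$ is now the age of the latest sample accepted for computation. We call the policy {\em causal} if, for each $k\ge0$, the time $T_{k+1}$ is distributed as $T$ and is independent of
\begin{equation}
\mathcal{H}_k=\big(\tau_j,\maxage(\tau_j)\big)_{0\le j\le k}.
\end{equation}
That is, the DP cannot foresee how long a computation will take.

\begin{theorem}\label{thm:aware}
Suppose the time stamp $t-\maxage(t)$ is non-decreasing. For any causal policy under which $\dpage(t)$ and $\monage(t)$ are stationary, $\monage\eqd\dpage+T$ with independent terms. In particular, \eqref{eq:lag} holds.
\end{theorem}
This is also proved in the Appendix. The writer of section~\ref{sec:writer} satisfies the time stamp condition. Thus, within this class of policies, one that minimizes $\E{\dpage}$ also minimizes $\E{\monage}$.

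\section{Numerical Evaluation}
As an illustration, let $\mu=1$ and $\rho_1=\rho_2=0.5$, so that \eqref{eq:maxage} gives $\E{\maxage}=6.5$. Let $T$ be exponential with mean $1$, and use the $\beta$-minimum policy $W=(\beta-T)^+$ of \cite{Lazy,Sun}. Then $Y=\max(\beta,T)$ and
\begin{equation}
\E{\tau_0}=\frac{\beta^2+2(\beta+1)e^{-\beta}}{2(\beta+e^{-\beta})}.
\end{equation}
Zero-wait ($\beta=0$) gives $\E{\dpage}=7.5$ and $\E{\monage}=8.5$. With $\beta=0.9$, these fall to about $7.40$ and $8.40$. Waiting makes the reads more regular, which here shortens the mean time to the next read, and the monitor inherits the whole gain.

\section{Conclusion}
In this work, we gave a short proof of the age lag theorem of \cite{RSY} for lazy sampling in equilibrium. Seen forward in time, the DP input waits for the next read, and the monitor waits for that read and one computation. This comparison gives the lag in distribution. When time stamps in the memory never decrease, it also covers stationary causal policies that observe the ages.

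We have not identified the best age-aware policy. Our argument also requires each computation to run to completion, so it does not address a DP that preempts.

\begin{thebibliography}{99}
\bibitem{KYG} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.
\bibitem{RSY} V. Ramani, I. Seskar, and R. D. Yates, ``Timely processing of updates from multiple sources,'' arXiv:2306.14677, 2023.
\bibitem{Lazy} R. D. Yates, ``Lazy is timely: Status updates by an energy harvesting source,'' in \emph{Proc. IEEE ISIT}, 2015, pp. 3008--3012.
\bibitem{Sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, pp. 7492--7508, 2017.
\bibitem{Miguelez} F. Miguelez, U. Ayesta, J. Doncel, and M. D. Ugarte, ``On the age of information in single-server queues with aged updates,'' arXiv:2506.19648, 2025.
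\bibitem{YatesNet} R. D. Yates, ``The age of information in networks: Moments, distributions, and sampling,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 9, pp. 5712--5728, 2020.
\bibitem{KKZ} G. Kesidis, T. Konstantopoulos, and M. Zazanis, ``The distribution of age-of-information performance measures for message processing systems,'' arXiv:1904.05924, 2019.
\bibitem{Champati} J. P. Champati, H. Al-Zubaidy, and J. Gross, ``Statistical guarantee optimization for AoI in single-hop and two-hop FCFS systems with periodic arrivals,'' arXiv:1910.09949, 2019.
\bibitem{Cao} D. Cao, ``A recursive characterization of age of information in G/G/1/C queues,'' arXiv:2612.28057, 2026.
\bibitem{Dadlani} A. Dadlani, M. Senthil Kumar, O. Ardakanian, and I. Nikolaidis, ``Age of information in updating systems with unreliable parallel servers,'' arXiv:2612.19341, 2026.
\bibitem{Gunzel} M. G\"unzel, H. Teper, K.-H. Chen, G. von der Br\"uggen, and J.-J. Chen, ``On the equivalence of maximum reaction time and maximum data age for cause-effect chains,'' in \emph{Proc. ECRTS}, LIPIcs vol. 262, 2023, pp. 10:1--10:22.
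\bibitem{Thorisson} H. Thorisson, \emph{Coupling, Stationarity, and Regeneration}. Springer, 2000.
\bibitem{Gallager} R. G. Gallager, \emph{Stochastic Processes: Theory for Applications}. Cambridge University Press, 2013.
\end{thebibliography}

\appendix

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $t\ge0$. The event $Z(t)\le t$ says that a read has been made in $[0,t]$, and $A(t)\le t$ says that the result of such a read has been delivered by time $t$. The first read at or after time $0$ is at $\tau_0$, and its result is the first of these to be delivered. Hence
\begin{align*}
\prob{Z(t)\le t}&=\prob{\tau_0\le t},\\
\prob{A(t)\le t}&=\prob{\tau_0+T_1\le t}.
\end{align*}
In equilibrium the distributions of $Z(t)$ and $A(t)$ do not depend on $t$, so $Z\eqd\tau_0$ and $A\eqd\tau_0+T_1$.

The process $\maxage(\cdot)$ is stationary and independent of the read and delivery times. Given those times, the first term in each line of \eqref{eq:ages} therefore has the distribution of $\maxage$, and so it is independent of the second term. Since $T_1$ is a copy of $T$ independent of $\tau_0$, this proves \eqref{eq:laws}. Taking expectations of the non-negative terms gives \eqref{eq:lag}.
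\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aware}]
Let $K$ be the least $k\ge0$ with $\maxage(\tau_k)\le\tau_k$, and set $\tau_K=\infty$ if there is none. No sample accepted before $\tau_K$ is new. Because time stamps do not decrease, every sample accepted from $\tau_K$ on is new. Thus $\{\dpage(t)\le t\}=\{\tau_K\le t\}$ for $t\ge0$, and Theorem~\ref{thm:forward} gives $\dpage\eqd\tau_K$. In particular, $K$ is finite with probability one. Likewise $\{\monage(t)\le t\}=\{\tau_K+T_{K+1}\le t\}$, so $\monage\eqd\tau_K+T_{K+1}$.

The event $\{K=k,\ \tau_k\le a\}$ is determined by $\mathcal{H}_k$. By causality,
\begin{align*}
&\prob{\tau_K\le a,\ T_{K+1}\le b}\\
&\qquad=\sum_{k\ge0}\prob{K=k,\ \tau_k\le a}\,\prob{T\le b}\\
&\qquad=\prob{\tau_K\le a}\,\prob{T\le b}.
\end{align*}
Hence $T_{K+1}$ is a copy of $T$ independent of $\tau_K$, as required.
\end{proof}

\end{document}
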